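\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{longtable}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\toll}{toll}
\DeclareMathOperator{\Ball}{Ball}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\textup{\textbf{(P)}}}
\newcommand{\Ps}{\textup{\textbf{(P-sum)}}}
\newcommand{\Pc}{\textup{\textbf{(P-clean)}}}

\title{Computing near-optimal single machine schedules with multi-attribute setup times using shortest walks in graphs of logarithmic treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

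\begin{document}
\maketitle

\begin{abstract}
We consider a single machine whose setups consist of a change of process state, such as temperature, thickness and width, and a change of color. The number of colors is part of the input. We give a deterministic polynomial-time approximation scheme (PTAS) for the total setup time when the states form a metric of fixed doubling dimension and the changeover times are distances in a given planar or bounded-treewidth graph. A budget on the changeovers can be met up to a factor $1+\eps$. It can be met exactly if it bounds the number of color changes or a sum of color-dependent cleaning times. The results rest on a general theorem: the traveling salesman problem has a PTAS in every class of metrics with efficiently computable padded decompositions and additive embeddings into bounded treewidth. These two conditions are preserved by products with doubling metrics. The assumption on the states is best possible. Unless $\mathrm P=\mathrm{NP}$, a class of state metrics closed under subspaces, scaling and limits admits a PTAS with unit color changes if and only if its doubling dimension is bounded.
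\end{abstract}

\section{Introduction}\label{sec:introduction}

When the setup time between two jobs depends on both of them, sequencing a single machine is a traveling salesman problem (TSP) (cf.\ \cite{allahverdi}). Even for metric setup times it has no polynomial-time approximation scheme (PTAS) unless $\mathrm P=\mathrm{NP}$ (cf.\ \cite{py,almss}). In production, however, setup times are often sums over a few job attributes. Some attributes are numerical, like temperature or width, and others are categorical, like color or product family. One numerical attribute can be handled exactly (cf.\ \cite{gg}), whereas two categorical ones lead to an NP-hard problem (cf.\ \cite{agnetis}). Leib, Heller and K\"uhn \cite{lhk} study the first mixed case, which arises in the calendering of flooring: the total temperature change is minimized under a budget on color changes. They solve it for two colors and ask what can be done for more.

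In this work, we ask which combinations of attributes allow a PTAS. For the TSP, such schemes are known in Euclidean spaces of fixed dimension (cf.\ \cite{arora,mitchell}), in doubling metrics (cf.\ \cite{talwar,bgk}), for subsets of planar and minor-free graphs (cf.\ \cite{klein06,le,cfkl}) and in bounded highway dimension (cf.\ \cite{ff}). None of them covers even one temperature and one color. That space has unbounded doubling and highway dimension, and its natural graph, the product of a path and a star, has arbitrarily large complete minors.

We obtain three results. First, we show that two standard properties of a class of metrics, each concerning one distance scale at a time, together imply a PTAS for the TSP (Theorem~\ref{thm:main} and Corollary~\ref{cor:tsp}). They are efficiently computable padded decompositions and additive embeddings into bounded treewidth. This treats the doubling and the planar case by a single argument, and it extends to their products. Second, we derive approximation schemes for states of fixed doubling dimension and any number of colors. Changeover times may be distances in a planar or bounded-treewidth graph, for instance in a tree of product families, if the budget may be exceeded by a factor $1+\eps$ (Theorem~\ref{thm:product}). For the budget of \cite{lhk}, and more generally for color-dependent cleaning times, no excess is needed (Theorem~\ref{thm:exact}). Third, we show that, unless $\mathrm P=\mathrm{NP}$, bounded doubling dimension is also necessary for classes of state metrics closed under subspaces, scaling and limits (Corollary~\ref{cor:dichotomy}).

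Several ideas come from earlier work. Contracting a cheap edge set to reduce treewidth is due to Klein \cite{klein08}. Hierarchical decompositions and the distinction between sparse and dense regions are used in \cite{talwar,bgk,ff}. A reduction from all scales to a single scale is known for light spanners \cite{le,ls}. Our density estimate is in the spirit of the analyst's traveling salesman theorem \cite{jones,schul}, and our random offset is the shifting technique of \cite{baker}. The new step is to contract \emph{all} dense regions at every $q$-th scale. This is cheap without any bound on the dimension, and it separates the scales from each other.

Section~\ref{sec:problem} defines the problems, and Section~\ref{sec:theory} proves the structure theorem. Section~\ref{sec:algorithm} turns it into algorithms, Section~\ref{sec:hardness} proves the converse, and Section~\ref{sec:outlook} lists open questions. The proof for exact budgets is contained in Appendix~\ref{sec:appendix}.

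\section{Problem Description}\label{sec:problem}

Let $P$ be a set of $N$ jobs. Each job $p$ has a \emph{state} $t(p)$ in a finite metric space $(X_T,d_T)$ and a \emph{color} $c(p)$ in a finite metric space $(X_C,d_C)$. All numbers are rational, and every state and color occurs. No two jobs agree in both state and color, since duplicates can be processed consecutively. For a sequence of jobs we put
\[
T(p_1,\ldots,p_r):=\sum_{i=1}^{r-1}d_T(t(p_i),t(p_{i+1})),\qquad
C(p_1,\ldots,p_r):=\sum_{i=1}^{r-1}d_C(c(p_i),c(p_{i+1})).
\]
A \emph{schedule} is an ordering of $P$, a \emph{step} is a pair of consecutive jobs, and a \emph{block} is a maximal run of jobs of one color. A metric is \emph{nominal} if all nonzero distances equal $1$. We study three problems.

\begin{itemize}[leftmargin=2cm]
\item[\Ps] Minimize $T(S)+C(S)$ over all schedules $S$.
\item[\Pb] Given $\hat k$, minimize $T(S)$ subject to $C(S)\le\hat k$.
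\item[\Pc] Given $\hat k$ and a cleaning time $s_c>0$ for each color, minimize $T(S)$ subject to $\sum_B s_{c(B)}\le\hat k$, where $B$ runs over the blocks of $S$.
\end{itemize}

We assume that a feasible schedule exists and write $\OPT$ for the optimal value. The problem of \cite{lhk} is \Pb\ with states on a line and nominal colors. For nominal colors, \Pb\ is the case $s\equiv1$ of \Pc, with the budget raised by one. The smallest feasible budget gives the path version of the clustered TSP (cf.\ \cite{ghkr}).

In a finite metric space $(X,d)$, let $\Ball(x,r)$ be the closed ball and $\mst(X)$ the length of a minimum spanning tree. The space has \emph{doubling dimension} at most $D$ if every subset of diameter $\Delta$ is a union of at most $2^D$ sets of diameter at most $\Delta/2$. Subsets of $\mathbb R^r$ have doubling dimension $O(r)$ under every norm. Repeated halving shows that, for $0<\rho\le\Delta$,
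\begin{equation}\label{eq:packing}
|Y|\le(2\Delta/\rho)^D\quad\text{if $\diam Y\le\Delta$ and $Y$ is $\rho$-separated,}
\end{equation}
where \emph{$\rho$-separated} means that distinct points have distance at least $\rho$.

Graphs have nonnegative edge lengths. We write $d_H$ for the distance in a graph $H$, $\len(Z)$ for the length of an edge set $Z$, and $H/Z$ for the graph obtained by contracting $Z$. We use three standard facts on tree decompositions. Every clique lies in a bag. The bags meeting a connected subgraph form a subtree. The images of the bags form a tree decomposition of $H/Z$. Logarithms have base $2$.

\begin{definition}\label{def:tame}
A class of finite metric spaces is \emph{tame} if there are a constant $\beta\ge1$ and a function $\tau$ such that the following holds for every member $(X,d)$ and every $\Delta>0$.
\begin{enumerate}[leftmargin=1.1cm]
\item[(D)] There is a random partition of $X$ into sets of diameter at most $\Delta$ that splits each $\Ball(x,r)$ with probability at most $\beta r/\Delta$. The list of its outcomes and their probabilities can be computed in polynomial time.
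\item[(A)] For $0<\alpha\le1$ and $Y\subseteq X$ with $\diam Y\le\Delta$ there is a graph $H$ of treewidth at most $\tau(\alpha)$ with $Y\subseteq V(H)$ and $d\le d_H\le d+\alpha\Delta$ on $Y$. For fixed $\alpha$, the graph and its tree decomposition can be computed in polynomial time.
\end{enumerate}
\end{definition}

Both conditions are inherited by subspaces and are invariant under scaling. Whenever we need several partitions from (D), we draw all of them from their lists with one uniform number in $[0,1)$. This leaves polynomially many joint outcomes. We never use independence between the partitions, so our algorithms can try all outcomes and are deterministic. Running times are polynomial in the input length when the class and the accuracy are fixed. A glossary follows the appendix.

\section{Theoretical Results}\label{sec:theory}

This section shows that a tame metric is, up to a cheap contraction, close to a graph of logarithmic treewidth.

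\begin{theorem}\label{thm:main}
Fix a tame class and $0<\eps\le1$. For every member $(X,d)$ with $n\ge2$ points one can compute in polynomial time a graph $H$ with $X\subseteq V(H)$, a set $Z\subseteq E(H)$ and a tree decomposition of $H/Z$ such that
\begin{enumerate}[leftmargin=1.1cm,label=\alph*)]
\item $d\le d_H\le(1+\eps)d$ on $X$,
\item $\len(Z)\le\eps\mst(X)$,
\item the width is $O(\log n)$, with a constant depending only on the class and $\eps$.
\end{enumerate}
\end{theorem}

We first replace $X$ by a hierarchy of nets. We then bound the total size of its dense regions and use this bound to separate the scales.

Choose \emph{nets} $V_j\subseteq X$, $j\in\mathbb Z$, such that $V_{j+1}\subseteq V_j$ and $V_j$ is a maximal $2^j$-separated subset of $X$. They are built greedily from the top down. Every point is at distance less than $2^j$ from $V_j$. The \emph{parent} of $u\in V_j$ at level $j$ is a fixed nearest point of $V_{j+1}$, possibly $u$ itself. Following parents up to level $j$ covers a distance of less than $2^{j+1}$. Let $J$ be the least integer with $2^J>\diam X$. Since $V_j=X$ once $2^j$ is below the smallest distance, only polynomially many levels matter.

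For $\kappa\ge32$, the \emph{net graph} $G_\kappa(X)$ joins $u\ne v$ by an edge of length $d(u,v)$ if $u,v\in V_j$ and $d(u,v)\le\kappa2^j$ for some $j$ (cf.\ \cite{ggn}). In particular, each point is equal or adjacent to its parent.

\begin{lemma}\label{lem:nets}~
\begin{enumerate}[leftmargin=1.1cm,label=\alph*)]
\item The distance of $x,y$ in $G_\kappa(X)$ is at most $(1+32/\kappa)d(x,y)$.
\item $\sum_{j\le J}2^j|V_j|\le8\mst(X)\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) For $x\neq y$ let $j$ be least with $\kappa2^j\ge2d(x,y)$. Follow parents from $x$ and $y$ to $x',y'\in V_j$. Then $d(x',y')\le d(x,y)+2^{j+2}\le\kappa2^j$, so $x'$ and $y'$ are equal or adjacent. The resulting walk has length at most $d(x,y)+2^{j+3}$, and $2^j<4d(x,y)/\kappa$.

b) Every term is at most $2\mst(X)$. For $|V_j|\ge2$ this follows by shortcutting a doubled spanning tree to a tour of $V_j$, and otherwise from $2^J\le2\diam X$. The terms with $j<J-\lceil\log n\rceil$ sum to at most $2^J$. The total is thus at most $2(\lceil\log n\rceil+2)\mst(X)$.
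\end{proof}

For an integer $a\ge0$, call $u\in V_j$ \emph{$a$-dense at level $j$} if $\Ball(u,2^{j+a})$ contains more than $40\cdot2^a$ points of $V_j$. For dense points the factor $\log n$ in Lemma~\ref{lem:nets}~b) disappears. This holds in every finite metric space.

\begin{lemma}\label{lem:dense}
Let $n_j(a)$ be the number of $a$-dense points at level $j$. Then
\[
\sum_{j\in\mathbb Z}2^j\,n_j(a)\le8(a+5)\mst(X).
\]
\end{lemma}

\begin{proof}
Embed $X$ isometrically into $\ell_\infty^n$, and let $\Gamma$ be the union of the segments of a minimum spanning tree. Let $h(\rho)$ be the infimum of the sum of diameters over all finite covers of $\Gamma$ by sets of diameter at most $\rho$. The function $h$ is nonincreasing, and subdividing the segments shows $0\le h\le\mst(X)$.

Fix $j$ with $n_j(a)>0$, and put $r=2^j$ and $R=2^{j+a}$. Choose a maximal set of $a$-dense points with pairwise distances greater than $2R$, and call them centers. Assign every point of $V_j$ within distance $2R$ of a center to a nearest center. This gives disjoint groups that contain all $a$-dense points. Each center receives all points of $V_j$ within distance $R$, so every group has size $g>40R/r$.

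Consider a cover of $\Gamma$ by sets of diameter at most $r/4$. Let $u\in V_j$. As $\Gamma$ is connected and $|V_j|\ge2$, the distance to $u$ takes every value in $[0,r/4]$ on $\Gamma$. Hence the sets that meet the ball of radius $r/4$ around $u$ have total diameter at least $r/4$. No set meets two of these balls, because $V_j$ is $r$-separated.

For each group, replace the sets that meet the balls around its members by their union. The union has diameter at most $4R+r\le5R<gr/8$, so the sum of diameters drops by at least $gr/8$. Therefore
\[
2^j n_j(a)\le8\bigl(h(2^{j-2})-h(2^{j+a+3})\bigr),
\]
which also holds if $n_j(a)=0$. In the sum over $j$, each difference $h(2^i)-h(2^{i+1})$ occurs $a+5$ times.
\end{proof}

\begin{lemma}\label{lem:separate}
Let $X$ satisfy \textup{(D)}, let $\kappa\ge32$ and $0<\delta\le1$, and put $q=\lceil400\beta\kappa/\delta\rceil$. One can compute a residue class modulo $q$, whose members we call \emph{checkpoints}, a partition $\mathcal Q_\ell$ of $X$ into \emph{clusters} for each checkpoint $\ell$, and a set $Z_0$ of edges of $G_\kappa(X)$ with the following properties.
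\begin{enumerate}[leftmargin=1.1cm,label=\roman*)]
\item The clusters of $\mathcal Q_\ell$ have diameter at most $2^\ell$, the partition $\mathcal Q_\ell$ refines $\mathcal Q_{\ell+q}$, and $\mathcal Q_\ell=\{X\}$ for $\ell\ge J$.
\item $\len(Z_0)\le\delta\mst(X)$.
\item Let $\partial_\ell$ be the set of ends of the edges of $G_\kappa(X)$ between different clusters of $\mathcal Q_\ell$. Every subset of $\partial_\ell$ of diameter at most $2^{\ell+2}$ meets at most $1+1280\log n$ components of the graph $(X,Z_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $\ell<J$ draw a partition from (D) with $\Delta=2^\ell$. Independently, choose the residue class uniformly at random. Let $\mathcal Q_\ell$ be the common refinement of the partitions drawn at the checkpoints $\ell'$ with $\ell\le\ell'<J$. Then i) holds. For every residue class, $\mathcal Q_\ell$ splits a ball of radius $r$ with probability at most $2\beta r/2^\ell$.

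Let $b=\lceil\log\log n\rceil$, so that $\log n\le2^b\le2\log n$. Fix a checkpoint $\ell<J$ and a level $j\le\ell$. Call $u\in V_j$ \emph{exposed} if $\mathcal Q_\ell$ splits $\Ball(u,\kappa2^j)$. Call it \emph{dense} if it is $(\ell-j+3)$-dense at level $j$, that is, if $\Ball(u,2^{\ell+3})$ contains more than $320\cdot2^{\ell-j}$ points of $V_j$. For each checkpoint $\ell<J$ we put into $Z_0$
\begin{enumerate}[leftmargin=1.1cm,label=(\arabic*)]
\item the edge from $u\in V_j$ to its parent, if they differ, whenever $j<\ell$, the point $u$ is exposed, and $u$ is dense or $j<\ell-b$;
\item a spanning forest of the graph on the dense points of $V_\ell$ that joins all pairs at distance at most $2^{\ell+3}$.
\end{enumerate}

We first prove iii), for every outcome. Let $U\subseteq\partial_\ell$ have diameter at most $2^{\ell+2}$. Each $u\in U$ lies in $V_\ell$ or is exposed at some level $j<\ell$. The parent of an exposed point is exposed at the next level, since $\kappa2^j+2^{j+1}\le\kappa2^{j+1}$. Follow parents from $u$ until level $\ell$ is reached, or until the current point is not dense and its level is at least $\ell-b$. By (1) we stay in one component of $(X,Z_0)$, and we move by less than $2^{\ell+1}$.

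The points reached from $U$ thus form a set of diameter at most $2^{\ell+3}$. Those that are dense at level $\ell$ lie in one component by (2). At each level $j\in[\ell-b,\ell]$, at most $320\cdot2^{\ell-j}$ of them are not dense, since they all lie within $2^{\ell+3}$ of any one of them. Summing gives at most $1+640\cdot2^b$ components.

For ii), write $a=\ell-j$. An edge in (1) is shorter than $2^{j+1}$, and $u$ is exposed with probability at most $2\beta\kappa2^{-a}$. The forest in (2) has length at most $2^{\ell+3}n_\ell(3)$. Each level is a checkpoint with probability $1/q$. Lemmas~\ref{lem:dense} and~\ref{lem:nets}~b) give
\begin{align*}
\mathbb E[\len(Z_0)]
&\le\frac{\mst(X)}q\Bigl(\sum_{a\ge1}4\beta\kappa2^{-a}\cdot8(a+8)+\sum_{a>b}4\beta\kappa2^{-a}\cdot8\log n+512\Bigr)\\
&\le\frac{\mst(X)}q\,(320\beta\kappa+32\beta\kappa+512)\le\delta\mst(X).
\end{align*}
We take an outcome that minimizes $\len(Z_0)$.
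\end{proof}

Between two consecutive checkpoints the ratio of scales is constant. This is the situation in which (A) is useful, and we can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\eps/3$. Apply Lemma~\ref{lem:separate} with $\kappa=32/\eta$ and $\delta=\eps/2$, and put $\alpha=\eta2^{-q}$. We keep the checkpoints from one at which all clusters are singletons up to the first one that is at least $J$. Clusters at different checkpoints are regarded as distinct, so they form a rooted tree. Note that $\partial_{\ell+q}\subseteq\partial_\ell$, and that $\partial_\ell=X$ at the lowest checkpoint.

For a non-leaf cluster $Q\in\mathcal Q_{\ell+q}$ let $Y_Q=Q\cap\partial_\ell$. Condition (A) gives a graph $H_Q$ of treewidth at most $\tau(\alpha)$ with $d\le d_{H_Q}\le d+\eta2^\ell$ on $Y_Q$. In addition, join all $x,y\in Y_Q$ with $0<d(x,y)\le2^\ell$ by a \emph{direct edge} of length $d(x,y)$. Let $H$ be the union of all graphs $H_Q$ and all direct edges, where the vertices of $H_Q$ outside $Y_Q$ are new and private to $Q$.

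A path in $H$ between points of $X$ consists of direct edges and of paths in some $H_Q$ between points of $Y_Q$. Hence $d_H\ge d$. On each $Y_Q$ we have $d_H\le(1+\eta)d$, using a direct edge for close pairs and $H_Q$ for the others. Both ends of an edge of $G_\kappa(X)$ lie in $Y_Q$ for the lowest cluster $Q$ containing them. So Lemma~\ref{lem:nets}~a) gives $d_H\le(1+\eta)^2d$, which proves a). Let $Z$ consist of a shortest path in $H$ between the ends of each edge of $Z_0$. Then $\len(Z)\le2\len(Z_0)$, which proves b).

For c), fix a non-leaf cluster $Q\in\mathcal Q_{\ell+q}$. For $v\in V(H_Q)$ let
\[
U_v=\{y\in Y_Q\mid d_{H_Q}(v,y)\le2^{\ell+1}\}.
\]
This is a subset of $\partial_\ell$ of diameter at most $2^{\ell+2}$. In the tree decomposition of $H_Q$, add $U_v$ to every bag that originally contains $v$, for all $v$. Then add $Q\cap\partial_{\ell+q}$ to every bag. The result is still a tree decomposition, because for each $y$ the vertices $v$ with $y\in U_v$ induce a connected subgraph containing $y$. Every subset of $Y_Q$ of diameter at most $2^\ell$ is contained in $U_y$ for each of its points $y$, and therefore in a bag. This applies to the direct edges, and to the set $Q'\cap\partial_\ell$ for every child $Q'$ of $Q$. If $Q'$ is not a leaf, we attach its decomposition to a bag containing that set.

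A point $x\in X$ occurs in the decomposition of $Q$ exactly if $x\in Y_Q$, and these clusters form a path in the cluster tree. If $x$ occurs for both $Q$ and its child $Q'$, then $x\in Q'\cap\partial_\ell$. So it lies in the attachment bag and in all bags of $Q'$. We have thus obtained a tree decomposition of $H$.

Each bag consists of at most $\tau(\alpha)+1$ vertices and at most $\tau(\alpha)+2$ sets to which Lemma~\ref{lem:separate}~iii) applies. Contracting $Z$ identifies all points of each component of $(X,Z_0)$. This leaves $O((\tau(\alpha)+1)\log n)$ vertices per bag.
\end{proof}

We now show that the metrics of our scheduling problems are tame. Parts a) and b) are known facts in the language of Definition~\ref{def:tame}.

\begin{lemma}\label{lem:tame}
The following classes are tame.
\begin{enumerate}[leftmargin=1.1cm,label=\alph*)]
\item Metrics of doubling dimension at most $D$, for fixed $D$.
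\item Shortest path metrics on vertex subsets of a given graph that is planar or has treewidth at most a fixed constant. This includes nominal metrics, as leaf sets of stars.
\item Subsets of $X_T\times X_C$ with the metric $d_T+d_C$, where $X_T$ is as in a) and $X_C$ belongs to a fixed tame class.
\end{enumerate}
In case c), each edge length of the graph $H$ in Theorem~\ref{thm:main} can be split into a nonnegative $T$-part and $C$-part such that every path between $x,y\in X$ has $T$-part at least $d_T(x,y)$ and $C$-part at least $d_C(x,y)$.
\end{lemma}

\begin{proof}
a) For (D) we carve balls (cf.\ \cite{gkl}). Order a maximal $\Delta/4$-separated set, and draw $R$ uniformly from $[\Delta/4,\Delta/2]$. Assign each point to the first member of the set within distance $R$. A ball $\Ball(x,r)$ with $r\le\Delta/4$ is split only if $|d(x,y)-R|\le r$ for some member $y$. By \eqref{eq:packing} at most $12^D$ members are close enough to $x$ for this, and each does so with probability at most $8r/\Delta$. So $\beta=8\cdot12^D$ works, the case $r>\Delta/4$ being trivial. For (A), take the complete graph on a maximal $\alpha\Delta/4$-separated subset of $Y$, and join every other point to its nearest member.

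b) For (D), cut the graph into annuli of width $\Delta'$ around a root, with a uniform random offset, and repeat this in every component of every annulus. Klein, Plotkin and Rao \cite{kpr} show that, in graphs excluding a fixed minor, all components have diameter $O(\Delta')$ in the original metric after a constant number of rounds. A ball of radius $r$ that is still intact is split in a round with probability at most $2r/\Delta'$. With one offset per round there are polynomially many outcomes.

Condition (A) is trivial for bounded treewidth. For a planar graph of diameter $\Delta'$, Fox-Epstein, Klein and Schild \cite{fks} compute in polynomial time a noncontracting embedding with additive error $\alpha'\Delta'$ into a graph of treewidth polynomial in $1/\alpha'$. Apply this with $\alpha'=\alpha/4$ to the subgraph induced by the ball of radius $2\Delta$ around a point of $Y$. This subgraph has diameter at most $4\Delta$ and preserves the distances in $Y$. Attach each point of $Y$ to its image by an edge of length $0$.

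c) For (D), take the product of partitions of the two factors with diameter bound $\Delta/2$. For (A), let $M$ be a maximal $\alpha\Delta/8$-separated subset of the projection of $Y$ to $X_T$, so that $|M|\le(16/\alpha)^D$. Let $H'$ be the graph given by (A), with parameter $\alpha/2$, for the projection to $X_C$. On $M\times V(H')$, join $(m,v)$ to $(m',v)$ by a $T$-edge of length $d_T(m,m')$. For each edge $vv'$ of $H'$, join $(m,v)$ to $(m,v')$ by a $C$-edge of the same length. Finally attach each $(y_T,y_C)\in Y$ as a new leaf to $(m,y_C)$ by a $T$-edge of length $d_T(y_T,m)$, where $m\in M$ is nearest to $y_T$.

The treewidth is at most $|M|(\tau(\alpha/2)+1)$, and the additive error is at most $4\cdot\alpha\Delta/8+\alpha\Delta/2$. On a path between points of $Y$, the $T$-edges have total length at least $d_T$ and the $C$-edges at least $d_C$. The last claim follows, since $H$ consists of such graphs and of direct edges, which we split as $d_T+d_C$.
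\end{proof}

In doubling metrics the net graph itself can serve as $H$. We need this for exact budgets.

\begin{corollary}\label{cor:doubling}
Fix $D$, $\kappa\ge32$ and $0<\delta\le1$. If $X$ has $n\geq2$ points and doubling dimension at most $D$, one can compute a set $Z_0$ of edges of $G_\kappa(X)$ with $\len(Z_0)\le\delta\mst(X)$ and a tree decomposition of $G_\kappa(X)/Z_0$ of width $O(\log n)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:separate}. The sets $Y_Q$ from the proof of Theorem~\ref{thm:main}, arranged along the cluster tree, form a tree decomposition of $G_\kappa(X)$. For $Q\in\mathcal Q_{\ell+q}$, the set $Y_Q$ is a union of at most $2^{qD}$ subsets of $\partial_\ell$ of diameter at most $2^\ell$. So iii) bounds the width after contraction.
\end{proof}

\section{A Shortest Walk Algorithm}\label{sec:algorithm}

All our algorithms search for a walk in a contracted graph. To keep track of a budget, we give each edge a nonnegative \emph{toll} besides its length, and each vertex a \emph{penalty} in $[0,\infty]$. The \emph{charge} of a walk is the sum of the tolls of its edges, counted with multiplicity, and of the penalties of the vertices it misses.

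\begin{lemma}\label{lem:walk}
Let a graph $G$, a set $Z\subseteq E(G)$, a tree decomposition of $G/Z$ of width $w$, vertices $u,v$ and numbers $L,\eta>0$ be given. Suppose that some $u$--$v$ walk has length at most $L$ and finite charge $K$. Then one can find a $u$--$v$ walk of length at most $(1+\eta)L+2\len(Z)$ and charge at most $K+2\toll(Z)$. The running time is $2^{O(w)}$ times a polynomial in the input length and $1/\eta$.
\end{lemma}

\begin{proof}
Keep parallel edges in $G/Z$, and give each vertex the sum of the penalties of the vertices contracted into it. The given walk projects to a walk in $G/Z$ of no larger length or charge. By Euler's theorem, a walk corresponds to a connected multigraph that contains $u$ and $v$ and has prescribed degree parities. We may assume that no edge is used more than twice. Round all lengths down to multiples of $\eta L/(2|E(G)|)$. This changes the length of such a multigraph by at most $\eta L$.

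We minimize the charge subject to a rounded length of at most $L$ by dynamic programming, with $u$ and $v$ added to all bags. A table entry is indexed by the visited vertices of the bag, their degree parities and the rounded length used so far. It stores the attainable partitions of the visited vertices into components, weighted by charge. Each edge is introduced once, with multiplicity $0$, $1$ or $2$. When a vertex is forgotten, its penalty is paid if it is unvisited. Otherwise it must have even degree and share its component with another vertex of the bag.

Bodlaender, Cygan, Kratsch and Nederlof \cite{bckn} show that any weighted family of partitions of an $r$-set can be reduced to at most $2^r$ members, in time $2^{O(r)}$ per member, while preserving for every partition $\pi$ the least weight of a member whose join with $\pi$ has a single part. They also show that this property is preserved by the operations used above: taking unions of families, adding weights, inserting, connecting and forgetting elements, and joining two families. Reducing every entry thus gives an optimum in the stated time.

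Now regard the chosen edges as edges of $G$. In each visited component of $(V(G),Z)$, an even number of vertices has the wrong parity. Take a spanning tree of the component. A suitable subset of its edges corrects all parities. We add these edges once and the other tree edges twice. The result is connected, and an Euler trail of it is the desired walk.
\end{proof}

\begin{corollary}\label{cor:tsp}
In every tame class, the traveling salesman tour and path problems have a deterministic PTAS.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eta$. Give penalty $\infty$ to the points of $X$, and set all other penalties and all tolls to $0$. An optimal solution yields a walk in $H$ of length at most $(1+\eta)\OPT$. Since $\mst(X)\le\OPT\le n\mst(X)$, we can try polynomially many values of $L$, one of which lies between $(1+\eta)\OPT$ and $(1+\eta)^2\OPT$. We also try all admissible end points. Lemma~\ref{lem:walk} runs in polynomial time, as $w=O(\log n)$. Ordering $X$ by first visits gives a solution of length at most $(1+\eta)^3\OPT+2\eta\mst(X)=(1+O(\eta))\OPT$.
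\end{proof}

\begin{theorem}\label{thm:product}
Fix $D$, a tame class and $\eps>0$. Let the states have doubling dimension at most $D$, and let the color metric belong to the tame class, for example to one of Lemma~\ref{lem:tame}~b). Then one can compute in polynomial time
\begin{enumerate}[leftmargin=1.1cm,label=\alph*)]
\item a $(1+\eps)$-approximation for \Ps,
\item for \Pb, a schedule $S$ with $T(S)\le(1+\eps)\OPT$ and $C(S)\le(1+\eps)\hat k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part a) follows from Lemma~\ref{lem:tame}~c) and Corollary~\ref{cor:tsp}. The corollary also gives b) if there is only one state or only one color. Otherwise $\hat k>0$ and $0<\mst(X_T)\le\OPT\le N\mst(X_T)$. So we can guess $L$ with $\OPT\le L\le(1+\eta)\OPT$. Scale $d_C$ and $\hat k$ so that $\hat k=L$.

Let $X$ be the set of jobs with the metric $d_T+d_C$, so that $\mst(X)\le2L$. Take $H$ and $Z$ from Theorem~\ref{thm:main} with accuracy $\eta$, and split the edge lengths as in Lemma~\ref{lem:tame}. Replace each step of an optimal schedule $S^*$ by a shortest path in $H$. The two parts of this walk are at least $T(S^*)$ and $C(S^*)$, and their sum exceeds $T(S^*)+C(S^*)$ by at most $2\eta L$. Hence each part is at most $(1+2\eta)L$.

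Apply Lemma~\ref{lem:walk} to all pairs of end points, with $T$-parts as lengths, $C$-parts as tolls and penalty $\infty$ on $X$. As $\len(Z)\le2\eta L$ in $H$, we find a walk in which both parts are at most $(1+O(\eta))L$. Ordering the jobs by first visits gives a schedule with the same bounds. For small $\eta$, we return the best schedule found with $C(S)\le(1+\eps)\hat k$.
\end{proof}

For planar color graphs some excess is unavoidable unless $\mathrm P=\mathrm{NP}$, since meeting the budget contains the Hamiltonian path problem in planar graphs. For cleaning times it can be avoided.

\begin{theorem}\label{thm:exact}
For states of fixed doubling dimension, \Pc\ has a deterministic PTAS that does not exceed the budget. In particular, so does \Pb\ with any number of nominal colors.
\end{theorem}

This does not follow from Theorem~\ref{thm:product}, because one additional color change can lower the optimum by a constant factor. The proof in Appendix~\ref{sec:appendix} first merges blocks to gain slack in the budget. It then spends the slack on cutting each color into local groups, which are attached to the graph of Corollary~\ref{cor:doubling}.

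\section{A Matching Hardness Result}\label{sec:hardness}

We finally show that a second categorical attribute rules out approximation schemes. In particular, Theorem~\ref{thm:product} does not extend to two arbitrary tame factors.

\begin{theorem}\label{thm:hard}
Let both states and colors be nominal. Unless $\mathrm P=\mathrm{NP}$, there is no PTAS for minimizing $T+3C$, and there is no scheme for \Pb\ with the guarantee of Theorem~\ref{thm:product}~b).
\end{theorem}

\begin{proof}
For a graph $F$ with $m$ vertices, give adjacent pairs distance $1$ and all other pairs distance $2$. The TSP in these metrics has no PTAS unless $\mathrm P=\mathrm{NP}$, even if the degree of $F$ is bounded by a suitable constant \cite{py,almss}. Call a consecutive pair in a vertex ordering \emph{bad} if it is not adjacent, and let $\nu$ be the least possible number of bad pairs. Every tour has length at least $m+\nu$, and an ordering with $\nu'$ bad pairs gives a tour of length at most $m+1+\nu'$. It therefore suffices to obtain an ordering with $\nu+O(\eps m)$ bad pairs from either scheme.

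The colors are the vertices of $F$. The states are the edges of $F$ and two private states per vertex. Color $v$ has one job at each edge incident to $v$ and one at each of its private states. Thus $N=O(m)$. Let $\hat k=m-1$.

A schedule with one block per color has $N-m$ steps of length $1$ inside blocks. A step between blocks can have length $0$ only if their colors are adjacent. Conversely, given an ordering, we let each block start and end at the edges shared with its neighbors in the ordering, and at private states where there is no such edge. Hence the least value of $T$ with $C=m-1$ is $N-m+\nu$.

Now let $C(S)=m-1+e$. Moving a block next to another block of its color lowers $C$ and creates at most three new steps. After at most $e$ moves we obtain an ordering with at most $T(S)+3e-(N-m)$ bad pairs. For the output of either scheme this number is at most $\nu+O(\eps m)$.
\end{proof}

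Call a class of finite metrics \emph{closed} if it is closed under subspaces, under scaling, and under limits of metrics on a fixed finite set whenever the limit is a metric.

\begin{corollary}\label{cor:dichotomy}
Assume $\mathrm P\ne\mathrm{NP}$. Let the colors be nominal, and let the state metric be given by its distance matrix and range over a closed class $\mathcal M$. Then each of \Pb, \Ps\ and \Pc\ has a PTAS if and only if $\mathcal M$ has bounded doubling dimension.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:product} and~\ref{thm:exact}. Suppose the dimension is unbounded. Then $\mathcal M$ contains spaces of diameter $1$ that need arbitrarily many sets of diameter $1/2$ to be covered. Their maximal $1/4$-separated subsets are arbitrarily large. Let $m$ and $\gamma>0$ be given. By Ramsey's theorem, one of these subsets contains $m$ points whose distances lie in a subinterval of $[1/4,1]$ of length $\gamma$. Scaling and letting $\gamma\to0$ shows that $\mathcal M$ contains all nominal metrics and their multiples. Now apply Theorem~\ref{thm:hard}, with state distances $1/3$ for \Ps.
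\end{proof}

\section{Outlook}\label{sec:outlook}

We have shown that a fixed number of numerical attributes and one categorical attribute with planar or bounded-treewidth changeover times admit a PTAS, and that two nominal attributes do not, unless $\mathrm P=\mathrm{NP}$. Our results concern approximation and do not address exact solvability. They are also theoretical: the degree of the polynomial depends on $\eps$ and is very large. It would be interesting to remove this dependence for all tame classes.

We leave three further questions. The first is whether condition (A) alone suffices in Theorem~\ref{thm:main}. The second is whether Theorem~\ref{thm:product} extends to color graphs excluding an arbitrary fixed minor. The third is whether the budget can be met exactly when the changeover times form a tree metric, where feasibility is easy to decide.

\appendix
\section{Appendix}\label{sec:appendix}

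We prove Theorem~\ref{thm:exact}. Write $(X,d)$ for the state space, and apply $d$, $\diam$ and $\mst$ to jobs through their states. We may assume $|X|\ge2$. Let $\beta$ be the constant of (D), and fix $0<\eta\le1/120$. As $\mst(X)\le\OPT\le N\mst(X)$, we can guess $L$ with $\OPT\le L\le2\OPT$.

In this appendix a schedule comes with a division into monochromatic blocks that need not be maximal. Its \emph{cleaning} is the sum of $s_{c(B)}$ over these blocks. Passing to maximal blocks can only lower it. For $\mu>0$ define the \emph{scale} of color $c$ as
\[
\lambda_c=\min\{\mu s_c,\eta L\},
\]
and call $c$ \emph{capped} if $\lambda_c=\eta L$. The \emph{candidates} for $\mu$ are consecutive powers of two. They start with the largest one for which all $\mu s_c$ are below the smallest distance in $X$, and they end with the first one from there on for which all colors are capped. Their number is polynomial.

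\begin{lemma}\label{lem:merge}
There are a candidate $\mu$ and a schedule $S_1$ with $T(S_1)\le\OPT+4\eta L$ such that
\begin{enumerate}[leftmargin=1.1cm,label=\roman*)]
\item $T(B)+d(B,B')>\lambda_c$ for all distinct blocks $B,B'$ of each color $c$,
\item the cleaning is at most $\hat k$, and at most $\hat k-\eta L/(2\mu)$ if some color is not capped.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B,B'$ be blocks of color $c$ with $T(B)\le T(B')$, and let $p\in B$, $p'\in B'$ be a closest pair. To \emph{merge} them, remove $B$ and insert its cyclic rotation starting at $p$ directly after $p'$. This raises $T$ by at most $2(T(B)+d(B,B'))$ and saves $s_c$ in cleaning. The new block $B''$ satisfies $T(B'')\ge T(B')\ge T(B)$, and its distance to any other block is attained by $B$ or $B'$. Hence merging preserves i).

Start with an optimal schedule and the smallest candidate, for which i) holds. Let $\sigma$ be the cleaning saved so far. Stop if all colors are capped or $\sigma\ge\eta L/(2\mu)$. Otherwise, if i) also holds for $2\mu$, double $\mu$. If it does not, merge a pair that violates i) for $2\mu$. Repeat. The process ends with i) and ii).

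A merge in color $c$ costs at most $2\min\{2\mu s_c,\eta L\}$. Let $\mu'$ and $\sigma'$ be the values just before the last merge. The earlier merges cost at most $4\mu'\sigma'<2\eta L$ in total, and the last one at most $2\eta L$.
\end{proof}

We guess $\mu$, which fixes the scales. An \emph{island} is a nonempty set $I$ of jobs of one color $c$ with $\mst(I)\le\eta\lambda_c$ whose distance to all other jobs of color $c$ exceeds $\lambda_c/2$. Islands are components of the graph that joins jobs of color $c$ at distance at most $\lambda_c/2$. So they are disjoint and easy to compute. Put $\lambda_I=\lambda_c$ and $s_I=s_c$, and fix a job $x_I\in I$. All jobs of $I$ lie within $\eta\lambda_I$ of $x_I$, and $I$ has a closed tour of length at most $2\eta\lambda_I$.

Let $M=4\beta/\eta$ and $f=\lceil M/\eta\rceil$. Order the islands by nondecreasing scale. A \emph{witness} of $I$ is an earlier island $I'$ with $d(x_I,x_{I'})\le\eta\lambda_I$. An island is \emph{crowded} if it has at least $f$ witnesses. For the analysis only, call an island \emph{free} if it is the job set of a block of $S_1$, and \emph{bound} otherwise.

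\begin{lemma}\label{lem:islands}
The sum of the scales is at most
\begin{enumerate}[leftmargin=1.1cm,label=\alph*)]
\item $2L/\eta$ over the blocks of $S_1$ that are not islands,
\item $8L$ over the bound islands,
\item $2fL/\eta$ over the islands that are not crowded.
\end{enumerate}
\end{lemma}

\begin{proof}
a) By Lemma~\ref{lem:merge}~i), a block of color $c$ with $T(B)\le\eta\lambda_c$ is an island. Now use $T(S_1)\le2L$.

b) Let $B$ be a block that meets a bound island $I$. If $B\not\subseteq I$, then $B$ contains a step of length greater than $\lambda_I/2$ with an end in $I$. If $B\subsetneq I$, another block meets $I$, and Lemma~\ref{lem:merge}~i) gives $T(B)>\lambda_I/2$. In both cases the steps with an end in $I$ have total length greater than $\lambda_I/2$. Each step is counted at most twice.

c) Let $\pi_I\in[0,L]$ be the value of $T$ accumulated up to $x_I$ in an optimal schedule. Consider the intervals $[\pi_I,\pi_I+\eta\lambda_I]\subseteq[0,2L]$ of the islands that are not crowded. If two of them intersect, the earlier island is a witness of the later one. So no point lies in more than $f$ intervals.
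\end{proof}

The algorithm does not know which crowded islands are free. We therefore represent each of them twice, by itself and by a dummy job. Write $V(\rho)$ for the net $V_j$ of $X$ with $2^j=\rho$. Let $\rho_c$ be the largest power of two not exceeding $\eta^2\lambda_c/f$. For each crowded island $I$ of color $c$, create a \emph{dummy} $z_I$ of color $c$ at a point of $V(\rho_c)$ nearest to $x_I$.

For each color $c$ that is not capped, partition $X$ into \emph{cells} by (D) with $\Delta=M\lambda_c$. For a capped color use the single cell $X$, whose diameter is at most $L\le M\lambda_c$. The jobs and dummies are now divided into \emph{groups} $g$, each with a power of two $\rho_g$.
\begin{itemize}
\item Each crowded island $I$ is a group. Here $\rho_g$ is the largest power of two not exceeding $\eta\max\{\diam I,L/N\}$.
\item For each color $c$ and each of its cells, the dummies and remaining jobs of color $c$ in that cell form a group, if there are any. Here $\rho_g=\rho_c$.
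\end{itemize}
A dummy $z_I$ is at distance at least $\lambda_I/2-2\eta\lambda_I\ge\lambda_I/4$ from every other member of its group. In particular, the members of a group have distinct states.

An \emph{auxiliary schedule} $S$ is a sequence of blocks, each inside one group, that contains every job exactly once and every dummy at most once. Its \emph{charge} is its cleaning plus $s_I$ for each omitted dummy $z_I$. Let $\rho(S)$ be the sum of $\rho_g$ over its blocks, where $g$ is the group of the block. Put $K=\hat k+\sum_{I\text{ crowded}}s_I$.

\begin{lemma}\label{lem:auxiliary}~
\begin{enumerate}[leftmargin=1.1cm,label=\alph*)]
\item For some outcome of the cells there is an auxiliary schedule $S'$ of charge at most $K$ with $T(S')\le\OPT+116\eta L$ and $\rho(S')\le8\eta L$.
\item Every auxiliary schedule $S''$ of charge at most $K$ can be turned in polynomial time into a feasible schedule $S$ with $T(S)\le(1+32\eta)T(S'')$.
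\end{enumerate}
\end{lemma}

\begin{proof}
a) We modify $S_1$ in three steps.

\emph{Step 1.} For each bound crowded island $I$, replace $x_I$ by $z_I$ and delete the other jobs of $I$. Empty blocks disappear. By Lemma~\ref{lem:islands}~b), $T$ grows by at most $\sum2\eta\lambda_I\le16\eta L$, so it stays at most $2L$.

\emph{Step 2.} Leave the free crowded islands unchanged. Split all other blocks at every step between different cells of their color, and call the resulting blocks \emph{ordinary}. Nothing is split in capped colors. In any other color $c$, a step of length $r$ is split with probability at most $\beta r/(M\mu s_c)$, which costs $s_c$. The expected additional cleaning is therefore at most $2\beta L/(M\mu)=\eta L/(2\mu)$. Fix an outcome that meets this bound. By Lemma~\ref{lem:merge}~ii), the cleaning is still at most $\hat k$.

The splits raise the sum of the scales of the blocks by at most $\eta L/2$. With Lemma~\ref{lem:islands}~a) and c), the scales of the ordinary blocks sum to at most $5fL/\eta$. These blocks thus contribute at most $5\eta L$ to $\rho(S')$. Each ordinary block of color $c$ lies in one group and has diameter at most $M\lambda_c$.

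\emph{Step 3.} Reinsert the bound crowded islands in their order. Each island $I$ becomes a block that follows its tour from $x_I$. It is placed after the block whose last member is currently nearest to $x_I$, say at distance $e_I$. This costs at most $2e_I+2\eta\lambda_I$. Call $I$ \emph{expensive} if $e_I>3\eta\lambda_I$.

All witnesses of an expensive island $I$ are bound. Indeed, some block ends inside a free witness, hence within $2\eta\lambda_I$ of $x_I$. Moreover, $I$ shares no witness with an earlier expensive island, since the block of that island would end within $3\eta\lambda_I$ of $x_I$. Let $I'$ be a witness of $I$ of least scale. Either $x_{I'}$ or $z_{I'}$ lies in an ordinary block, so
\[
e_I\le\eta\lambda_I+(\eta+M)\lambda_{I'}\le\eta\lambda_I+2\eta\sum_{I''\text{ witness of }I}\lambda_{I''}.\]
Here we used that there are at least $f\ge M/\eta$ witnesses. Each bound island occurs in at most one of these sums. Step 3 therefore costs at most $12\eta\sum_{I\text{ bound}}\lambda_I\le96\eta L$.

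Let $S'$ be the result. Then $T(S')\le\OPT+116\eta L\le2L$. Each crowded island is one block, so these blocks contribute at most $\eta(T(S')+L)\le3\eta L$ to $\rho(S')$. Compared with the cleaning after Step 2, each crowded island adds $s_I$ to the charge. It does so by its omitted dummy if it is free, and by its new block if it is bound. So the charge is at most $K$.

b) Consider each crowded island $I$. If $z_I$ is omitted or forms a block by itself, discard it and keep the blocks of the group $I$. Otherwise delete the blocks of the group $I$ and replace $z_I$ by the tour of $I$, which costs at most $4\eta\lambda_I$. In either case we save at least $s_I$. So the final cleaning is at most $\hat k$. In the second case $z_I$ is an end of a step of $S''$ of length at least $\lambda_I/4$. The scales of these islands thus sum to at most $8T(S'')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
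We try all choices of $L$, $\mu$ and the cells, and return the best feasible schedule found. Consider the choice for which $S'$ from Lemma~\ref{lem:auxiliary}~a) exists.

Let $\kappa=2Mf/\eta^2+2\ge32/\eta$. The \emph{ports} $\Pi_g$ of a group $g$ are the points of $V(\rho_g)$ within distance $\rho_g$ of a member of $g$. Every member is within $\rho_g$ of a port, and every dummy is located at a port. We have $\diam\Pi_g\le\diam g+2\rho_g\le\kappa\rho_g$. Hence $\Pi_g$ is a clique of $G_\kappa(X)$, and $|\Pi_g|\le\omega:=(2\kappa)^D$ by \eqref{eq:packing}. Let $X_g$ consist of $\Pi_g$ and the states of the members of $g$.

Build a graph $G$ from a \emph{hub} $G_\kappa(X)$ and, for each group $g$, a disjoint \emph{layer} $G_\kappa(X_g)$. Join each port of $g$ in the hub to its copy in the layer by an edge of length $0$ and toll $s_c/2$, where $c$ is the color of $g$. In the layer, the state of a job of $g$ has penalty $\infty$, and the state of a dummy $z_I\in g$ has penalty $s_I$. All other tolls and penalties are $0$.

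By Lemma~\ref{lem:nets}~a), $S'$ gives a walk with both ends in the hub, of charge at most $K$ and length at most $(1+\eta)(T(S')+4\rho(S'))$. It serves each block by one excursion into its layer, through the ports nearest to the ends of the block. Conversely, take a walk of finite charge with both ends in the hub. Let the members first visited during each excursion form a block, if there are any. This gives an auxiliary schedule whose charge and value of $T$ are at most the charge and length of the walk.

Apply Corollary~\ref{cor:doubling} with $\delta=\eta/(\omega\kappa)$ to the hub and to every layer with $X_g\ne\Pi_g$. Let $Z$ be the union of the edge sets obtained, so $\toll(Z)=0$. Each other layer has at most $\omega$ vertices and forms a single bag. For every $g$, add the contracted hub vertices of $\Pi_g$ to all bags of its layer. Attach the layer to a bag of the hub that contains this clique. This gives a tree decomposition of $G/Z$ of width $O(\log N)$.

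A group with $X_g\ne\Pi_g$ contains a job, and hence a block of $S'$. Joining its blocks to ports and the ports to each other shows
\[
\mst(X_g)\le\omega\kappa\rho_g+\sum_{B\text{ block of }S'\text{ in }g}\bigl(T(B)+\rho_g\bigr).
\]
It follows that
\[
\len(Z)\le\delta\bigl(\mst(X)+T(S')+2\omega\kappa\rho(S')\bigr)\le4\eta L.
\]

Apply Lemma~\ref{lem:walk} to all pairs of hub vertices and all length bounds that are multiples of $\eta L$ up to $3L$. As $\toll(Z)=0$, one of the walks found has charge at most $K$ and length $\OPT+O(\eta L)$, with an absolute constant. Lemma~\ref{lem:auxiliary}~b) turns it into a feasible schedule $S$ with $T(S)\le(1+O(\eta))\OPT$.
\end{proof}

\section*{Glossary}
\small
\renewcommand{\arraystretch}{1.3}
\begin{longtable}[l]{@{}lp{0.75\textwidth}@{}}
$P$, $N$ & set and number of jobs\\
$t(p)$, $c(p)$ & state and color of job $p$\\
$T$, $C$ & total state change and total color change of a sequence\\
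$\hat k$, $s_c$ & budget, cleaning time of color $c$\\
$D$ & bound on the doubling dimension\\
$\beta$, $\tau$ & parameters of conditions (D) and (A)\\
$V_j$, $G_\kappa(X)$ & net at level $j$, net graph\\
$q$, $\mathcal Q_\ell$, $\partial_\ell$ & spacing of the checkpoints, clusters and their boundary points at checkpoint $\ell$\\
$H$, $Z$ & graph of Theorem~\ref{thm:main} and its contracted edges\\
$\lambda_c$, $z_I$ & scale of color $c$, dummy of island $I$\\
$\rho_g$, $\Pi_g$ & net radius and ports of group $g$
\end{longtable}

\end{document}
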